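# The Price of Symbolic Execution for Free

Claude

*Autonomous unpublished manuscript*

**Abstract.** The symbolic SOS rule format gives a programming language a correct and complete symbolic semantics. We ask how expensive this semantics is to use. For specifications with finitely many operators and variables, we study whether a program has a feasible terminating path within a number of steps given in unary. We prove that this problem is PSPACE-complete over non-trivial finite data and over uninterpreted functions, and NEXP-complete over arrays with linear integer arithmetic. For linear rational arithmetic with finitely many piecewise affine operations we obtain a dichotomy: the problem is PSPACE-complete if every operation can be written with affine functions and zero tests, and NEXP-complete otherwise. For While it is NP-complete in all these cases. The upper bounds rest on a language-independent algorithm that generates path conditions in polynomial space, although the programs along a path can be doubly exponentially large.

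## 1 Introduction

Symbolic execution runs a program on unknown inputs and records the conditions under which each path is taken. De Boer and Bonsangue [7] formalized its agreement with concrete execution as *correctness* and *completeness*. Voogd, Johnsen, Kløvstad, Rot and Silva [22] showed that both properties hold for every language specified in their *symbolic SOS* format, which refines GSOS [2] and stateful SOS [9].

In practice, a symbolic semantics is explored up to some depth. For an ordinary imperative language the cost of this is well understood. The paths of length at most $k$ can be merged into one formula of polynomial size, as in bounded model checking [1], and handed to a solver. This paper asks: *what does bounded symbolic execution cost for an arbitrary language in the format?*

The usual argument fails, because rules may copy subprograms, hold them back, and combine their outputs. Within $k$ steps a program can acquire exponentially many distinct subterms, all of which contribute to the next state. We show that polynomial space nevertheless suffices to generate a path condition. The cost of solving it then depends on the data, and theories that are equally hard for While separate.

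*Contributions.* For specifications with finitely many operators and variables, and a step bound in unary, we give (i) a polynomial-space algorithm that generates path conditions (Section 4); (ii) PSPACE-completeness for non-trivial finite data, uninterpreted functions, and linear rational arithmetic with zero tests (Section 5); and (iii) NEXP-completeness once that arithmetic contains a piecewise affine operation not expressible with zero tests, and also for integer arrays and for uninterpreted functions with conditionals (Section 6).

## 2 Overview

Two small extensions of While show where the difficulty lies. Write $\mathtt{skip}^j$ for a sequence of $j$ skips, and $s\bullet\alpha$ for the state obtained from $s$ by the simultaneous assignment $\alpha$.

**Example 1 (Repetition).** For an assignment $\alpha$, add a unary operator with the rules

$$\frac{(\mathsf x,\mathsf a)\to(\mathsf y,\mathsf b)}{(\mathtt{rep}_\alpha(\mathsf x),\mathsf a)\to(\mathtt{rep}_\alpha(\mathtt{rep}_\alpha(\mathsf y)),\mathsf a)}\qquad\frac{(\mathsf x,\mathsf a)\downarrow\mathsf b}{(\mathtt{rep}_\alpha(\mathsf x),\mathsf a)\downarrow\mathsf b\bullet\alpha}$$

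Each progressive step doubles the number of nested operators. Hence the program $\alpha^{[j]}:=\mathtt{rep}_\alpha(\mathtt{skip}^{j+1})$ terminates after $j+1$ steps, having applied $\alpha$ exactly $2^j$ times.

**Example 2 (Copying).** Let the constant $\mathtt c$ step to itself, and let $\mathtt g(\mathsf x_1,\mathsf x_2)$ step to $\mathtt g(\mathtt g(\mathsf y_1,\mathsf y_2),\mathtt g(\mathsf y_1,\mathsf y_2))$, where $\mathsf y_i$ is the successor of $\mathsf x_i$. After $k$ steps, $\mathtt g(\mathtt c,\mathtt c)$ is a complete binary tree of height $2^k$. The symbolic semantics [22, Definition 7] chooses one of two rules at every node, so the next step has triply exponentially many derivations.

Sharing equal subterms still leaves exponentially many nodes in both examples. This leads to the following question.

**Question:** *How hard is it to decide whether the derived symbolic semantics has a feasible terminating path of length at most $k$?*

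Our answers are as follows. Every entry is a completeness result.

| Data | While | Finite symbolic SOS |
|---|---|---|
| A non-trivial finite structure | NP | PSPACE |
| Uninterpreted functions | NP | PSPACE |
| Uninterpreted functions with conditionals | NP | NEXP |
| Linear rational arithmetic, with or without zero tests | NP | PSPACE |
| The same with any other piecewise affine operation | NP | NEXP |
| Arrays over linear integer arithmetic | NP | NEXP |

The upper bounds hold with the specification as part of the input. Each lower bound in the last column holds for one fixed specification.

Two contrasts stand out. A conditional on equality inside expressions leaves the complexity of arithmetic unchanged, but raises that of uninterpreted functions. Also, computing an absolute value with an `if` statement, as in [22, Example 4], stays within PSPACE, whereas admitting $|x|$ as an expression gives NEXP.

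## 3 Preliminaries

We recall the format from [22]. Let $\Sigma$ be a set of program operators and $\mathcal X$ a set of variables. Each $f\in\Sigma$ has a *guard* $\beta(f)$, a quantifier-free Boolean expression. A concrete state $s$ maps variables to values, and a symbolic state $\sigma$ maps variables to expressions. The state $s\bullet\sigma$ maps $x$ to the value of $\sigma(x)$ in $s$.

A rule for an $r$-ary operator $f$ has one premise for each argument. The premise is either *progressive*, $(\mathsf x_i,\mathsf a)\to(\mathsf y_i,\mathsf b_i)$, or *terminating*, $(\mathsf x_i,\mathsf a)\downarrow\mathsf b_i$. The rule also has a *trigger*, $\beta(f)$ or $\neg\beta(f)$, which is evaluated in the input $\mathsf a$. Its conclusion has source $f(\mathsf x_1,\dots,\mathsf x_r)$ and input $\mathsf a$. The *output* assigns to each variable an expression in the components of $\mathsf a,\mathsf b_1,\dots,\mathsf b_r$. The conclusion either terminates or has a *target*, a term over the $\mathsf x_i$ and the available $\mathsf y_i$. The termination symbol $\checkmark$ does not occur inside programs or targets.

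A *specification* $\Xi$ has exactly one rule for each operator, trigger and set of progressive premises. It is *finite* if $\Sigma$ and $\mathcal X$ are finite, and it is then given by listing its rules.

We use the rules of While from [22, Figure 1]. In particular, $q;q'$ becomes $q'$ in the step in which $q$ terminates, and `if` takes one step to select a branch. The program $\mathtt{wait}(b):=\mathtt{while}\ \neg b\ \mathtt{skip}$ terminates in one step if $b$ holds and diverges otherwise.

A *data theory* $\mathbb D$ consists of expression and predicate symbols with a class of interpretations. It is *non-trivial* if, in some interpretation, some Boolean expression takes both truth values. Besides single finite structures, we consider the following theories.

- $\mathrm{EUF}$ has equality and uninterpreted functions and predicates. $\mathrm{EUF}^{+}$ adds the expression $\mathrm{cond}(t,t',u,v)$, which is $u$ if $t=t'$ and $v$ otherwise.
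- $\mathrm{LRA}(O)$ has values $\mathbb Q$, all rational affine functions, the predicates $<$ and $=$, and a fixed finite set $O$ of *piecewise affine* operations. The domain of such an operation is partitioned into finitely many pieces, each defined by rational affine equations and strict inequalities. On each piece the operation is a rational affine function.
- $\mathrm{ARR}$ is linear integer arithmetic with total integer arrays, read $A[t]$ and write $A[t:=u]$. Its predicates compare integers.

For all these theories, satisfiability of quantifier-free formulas is in NP, also when subexpressions are shared; see [4] for the standard decision procedures.

**Definition 1 (Bounded Reachability).** An instance of $\mathrm{Reach}(\mathbb D)$ consists of a finite specification $\Xi$ over $\mathbb D$, a program $p$, and a number $k$ in unary. It is positive if some symbolic path of length at most $k$ leads from $(p,\mathrm{id},\top)$ to $\checkmark$ with a path condition satisfiable in $\mathbb D$.

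By correctness and completeness [22, Corollary 1], an instance is positive exactly when some concrete run of $p$, in some interpretation, terminates within $k$ steps. To ask for a final state satisfying $b$, use $p;\mathtt{wait}(b)$ and $k+1$.

For While, a path performs at most $k$ assignments, so the problem is in NP. It is NP-hard over non-trivial data, since copies of a non-constant Boolean expression on disjoint variables act as propositional variables.

Throughout, "polynomial" refers to the size of the instance.

## 4 Path Conditions in Polynomial Space

In one step, all subprograms see the same input state, and rules are selected by guards and termination alone. A step is therefore determined by the truth values of the guards.

**Definition 2 (Letters).** A *letter* $\gamma$ assigns a truth value to the guard of each operator. For $q=f(q_1,\dots,q_r)$ we define $\mathrm{stop}(q,\gamma)$, $q\cdot\gamma$ and $\mathrm{out}(q,\gamma)$ recursively. Select the rule for $f$ whose trigger agrees with $\gamma$ and whose terminating premises are those with $\mathrm{stop}(q_i,\gamma)$. Then:

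- $\mathrm{stop}(q,\gamma)$ holds if this rule terminates;
- $q\cdot\gamma$ is its target, with $q_i$ for $\mathsf x_i$ and $q_i\cdot\gamma$ for $\mathsf y_i$;
- $\mathrm{out}(q,\gamma)$ is its output, with $\mathrm{id}$ for $\mathsf a$ and $\mathrm{out}(q_i,\gamma)$ for $\mathsf b_i$.

A terminating rule is given the dummy target $f(\mathsf x_1,\dots,\mathsf x_r)$, so that $q\cdot u$ is defined for every word $u$ of letters.

Let $w=\gamma_1\cdots\gamma_n$ and $p_i=p\cdot\gamma_1\cdots\gamma_i$. We say that $w$ *ends* $p$ if $\mathrm{stop}(p_{i-1},\gamma_i)$ holds for $i=n$ and for no smaller $i$. Put $\sigma_0=\mathrm{id}$ and $\sigma_i(x)=\sigma_{i-1}(\mathrm{out}(p_{i-1},\gamma_i)(x))$. Let $\Phi_w$ be the conjunction, over all $i\le n$ and $f\in\Sigma$, of $\sigma_{i-1}(\beta(f))$ or its negation, as prescribed by $\gamma_i$.

**Lemma 1 (Words as Paths).** *An instance $(\Xi,p,k)$ is positive if and only if some word $w$ of length at most $k$ ends $p$ and has satisfiable $\Phi_w$.*

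The formula $\Phi_w$ has polynomially many atoms, but their arguments can be huge. We represent them by a *straight-line program*. This is a list of instructions on registers, each of which copies a register or applies one expression symbol to registers. Initially, designated registers hold the variables.

**Theorem 1 (Generating Path Conditions).** *Given a finite specification $\Xi$, a program $p$ and a word $w$ of length $n$, one can decide in polynomial space whether $w$ ends $p$. One can also print, in polynomial space, a straight-line program with polynomially many registers that computes the arguments of all atoms of $\Phi_w$. For fixed $\Xi$, it uses $O(n(n+|p|))$ registers.*

The printed program may be exponentially long. Any of its instructions can be recomputed when needed, so it is never stored.

The algorithm asks questions of the form "what does this subprogram do on the last letter of this word?". Keeping all answers would take exponential space. Recomputing all of them would give a recursion of exponential depth, as in Example 1. We keep an argument's answer for the *whole* current word and recompute its answers for shorter words. Every recomputation then loses a letter, which bounds the nesting.

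## 5 Data Theories in Polynomial Space

Polynomial space is needed even when expressions do no computation.

**Theorem 2 (Hardness).** *For every non-trivial data theory $\mathbb D$, there is a finite specification for which $\mathrm{Reach}(\mathbb D)$ is PSPACE-hard. Its outputs only permute variables.*

The specification lets two copies of a subprogram run on different letters and later combines their termination behaviour. This evaluates a quantifier in two steps.

For the upper bounds we must solve $\Phi_w$ without storing it. Over uninterpreted functions, congruence closure would need a table with an entry for every subexpression. We replace that table by a few pointers.

The *nodes* of a straight-line program are its inputs followed by its non-copy instructions, numbered $1,\dots,N$. Each node has a symbol and a list of earlier nodes as children; each input counts as its own constant. Given an equivalence on nodes, the *profile* of a node is its symbol together with the list of classes of its children. The equivalence is *closed* if nodes with the same profile are equivalent.

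**Definition 3 (Hints).** A *hint* is a partial map $L$ on nodes with $L(i)<i$. The equivalence $\sim_L$ is built by treating $i=1,\dots,N$ in turn:

1. if an earlier node has the same profile as $i$, then $i$ joins its class;
2. otherwise, if $L(i)$ is defined, then $i$ joins the class of $L(i)$;
3. otherwise $i$ opens a new class.

Classes are never merged, so profiles do not change. By induction, $\sim_L$ is well defined and closed for every hint $L$.

**Lemma 2 (Short Hints).** *The least closed equivalence containing $m$ given pairs of nodes is $\sim_L$ for a hint $L$ with at most $m$ entries.*

**Lemma 3 (Following Hints).** *For the straight-line programs of Theorem 1 and hints with polynomially many entries, $\sim_L$ is decidable in polynomial space.*

For arithmetic, the relevant condition concerns the operations allowed inside expressions. Guards may always use the order.

**Definition 4 (Order-Free Operations).** Let $\mathrm{ifz}(t,u,v)$ be $u$ if $t=0$ and $v$ otherwise. An operation on $\mathbb Q$ is *order-free* if it is denoted by an expression built from rational affine functions and $\mathrm{ifz}$.

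An order-free function of one variable is affine outside a finite set. Thus absolute value, sign and maximum are not order-free.

**Theorem 3 (Polynomial Space).** *$\mathrm{Reach}(\mathbb D)$ is PSPACE-complete if $\mathbb D$ is a non-trivial finite structure, if $\mathbb D=\mathrm{EUF}$, or if $\mathbb D=\mathrm{LRA}(O)$ and every operation in $O$ is order-free.*

In the arithmetic case there can be exponentially many zero tests. However, each test that reveals a new linear dependency among the inputs lowers a dimension, so polynomially many of them determine all the others.

## 6 Data Theories Beyond Polynomial Space

Every piecewise affine operation not covered by Theorem 3 conceals one of two familiar functions.

**Lemma 4 (Local Shape).** *If a piecewise affine operation $o$ is not order-free, then some expression of $\mathrm{LRA}(\{o\})$ in one variable $t$ equals $|t|$ on all of $[-1,1]$, or equals $\mathrm{sgn}(t)$ on all of $[-1,1]$.*

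Either function lets an assignment read a digit of a symbolic input. The repetition operator of Example 1 can then check an exponentially long certificate without branching.

**Theorem 4 (Nondeterministic Exponential Time).** *$\mathrm{Reach}(\mathbb D)$ is NEXP-complete if $\mathbb D=\mathrm{LRA}(O)$ and some operation in $O$ is not order-free, if $\mathbb D=\mathrm{EUF}^{+}$, or if $\mathbb D=\mathrm{ARR}$. Hardness holds for a fixed finite fragment of While extended with finitely many operators $\mathtt{rep}_\alpha$.*

Theorems 3 and 4 together classify all theories $\mathrm{LRA}(O)$.

## 7 Extensions

*Merging.* One may hope to merge all bounded paths into a single solver query, as is done for While [1,14]. The classification determines when this is possible.

**Corollary 1.** *For the theories of Theorem 3, bounded reachability reduces in polynomial time to quantified Boolean formulas. It reduces in polynomial time to quantifier-free satisfiability over the same theory only if NP = PSPACE. For the theories of Theorem 4, no reduction of the latter kind exists.*

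*Stateful SOS.* In stateful SOS [9], the choice of a rule may also depend on the outputs of its premises. The algorithm behind Theorem 1 covers this case when there are finitely many states.

**Corollary 2.** *Given a stateful SOS specification with finitely many states and operators, listed rule by rule, a program, a state, and $k$ in unary, deciding termination within $k$ steps is PSPACE-complete.*

## 8 Related Work

Voogd et al. [22] prove correctness and completeness of the derived semantics and leave the search strategy to the user. They give no complexity bounds. Goncharov et al. [9] prove that compositionality of trace semantics is undecidable for stateful SOS. Vaandrager [21], using techniques of Bloom, bounds the growth of branching in guarded process calculi by a double exponential. Hansen, Kupke and Rutten [10] show that stream GSOS, without a finiteness restriction, defines exactly the causal operations. We know of no earlier polynomial-space bound for executing a finite specification in the stateful or symbolic format.

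Saving space by evaluating terms in environments is an established idea; Gaboardi, Marion and Ronchi Della Rocca [8] use it for a typed λ-calculus. What is specific to Theorem 1 is the choice of answers to keep, and the measure that bounds the recursion for arbitrary rules.

Kozen [13] proved that the word problem for ground equations is P-complete. Kanellakis and Revesz [11] place congruence closure in NC for a single equation on an acyclic graph, and for acyclic closure of a fixed number of equations. Lemmas 2 and 3 allow cycles and a growing number of equations, but require few registers and bound only space. Lemma 2 is a form of the known fact that a reduced ground rewrite system needs no more rules than there are equations; see Snyder [20].

Generic computation paths, and the contrast between testing equality and testing order, come from work on additive machines over the reals by Koiran [12] and Cucker and Koiran [6]. Testing large integers for zero modulo small primes goes back at least to Schönhage [15]. We store a string in a rational number in the manner of Siegelmann and Sontag [18].

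## 9 Discussion

We comment on (1) the role of the format and (2) the cases left open.

The PSPACE bounds for infinite data use the fact that triggers read only the input state. This gives one letter per step, and hence a path condition with few atoms. A trigger that could read the output of a premise would let the operator of Example 1 branch exponentially often within one step. Theorem 4 shows that branching inside expressions can already have this effect.

We assume finitely many variables, so the sampling extension of [22] is not covered. For linear arithmetic over the integers, and for linear rational arithmetic combined with uninterpreted functions, our arguments give PSPACE-hardness and membership in NEXP. We do not determine the exact complexity in these two cases. With multiplication over the integers, the problem is undecidable already for While, by Hilbert's tenth problem.

## 10 Conclusion

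For finite symbolic SOS specifications, path conditions can be generated in polynomial space and evaluated with polynomially many registers. Over finite data, uninterpreted functions and order-free rational arithmetic, they can also be solved in polynomial space, and a fixed language is already PSPACE-hard. Any other piecewise affine operation makes bounded reachability NEXP-complete.

The lower bounds use rules that duplicate operators or arguments. It would be useful to find a syntactic restriction of the format that keeps common language constructs and guarantees solver queries of polynomial size.

## A Proofs

We use two standard facts about space. Reachability in a graph with $M$ vertices is decidable in space $O(\log^2M)$, by Savitch's theorem [19]. Iterated products and determinants of integer matrices are in $\mathrm{NC}^2$ [5], and hence computable in space $O(\log^2M)$ on inputs of length $M$ [3]. We apply both to exponentially long inputs whose bits are recomputed on demand.

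### A.1 Proof of Lemma 1

Let $\gamma_s$ be the letter of truth values of the guards in $s$. By induction on $q$, the concrete step from $(q,s)$ uses the rule selected in Definition 2 for $\gamma_s$. It therefore outputs $s\bullet\mathrm{out}(q,\gamma_s)$. It terminates if $\mathrm{stop}(q,\gamma_s)$ holds, and otherwise continues with $q\cdot\gamma_s$.

Suppose that the first $i-1$ steps from $(p,s)$ are progressive and have letters $\gamma_1,\dots,\gamma_{i-1}$. By induction on $i$ and the Substitution Lemma [22, Lemma 1], they lead to $(p_{i-1},s\bullet\sigma_{i-1})$. By the same lemma, the next letter is $\gamma_i$ exactly when $s$ satisfies the conjuncts of $\Phi_w$ with index $i$. Hence the run terminates with letter sequence $w$ if and only if $w$ ends $p$ and $s\models\Phi_w$. ∎

### A.2 Proof of Theorem 1

Fix a symbolic state $\sigma$. The *answer* $A(q,u\gamma)$ of a program $q$ on a non-empty word $u\gamma$ consists of the bit $\mathrm{stop}(q\cdot u,\gamma)$ and the state $x\mapsto\sigma(\mathrm{out}(q\cdot u,\gamma)(x))$. Two properties follow from Definition 2.

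- **(A1)** $A(q\cdot\gamma,v)=A(q,\gamma v)$ for non-empty $v$.
- **(A2)** $A(f(q_1,\dots,q_r),\gamma)$ is obtained from $\sigma$ and the answers $A(q_i,\gamma)$ by applying one rule. That rule is selected by $\gamma$ and the bits of those answers.

An *environment* $E$ is either $\mathrm{nil}$ or a triple $(E_0,f(t_1,\dots,t_r),\gamma)$. Write $|E|$ for its nesting depth. An environment turns a term $t$ into a program $t^E$. For $\mathrm{nil}$, the term is closed and $t^{\mathrm{nil}}=t$. For a triple, replace $\mathsf x_i$ by $t_i^{E_0}$ and $\mathsf y_i$ by $t_i^{E_0}\cdot\gamma$.

The following procedures return $A(t^E,v)$. The table $\rho$ passed to `Run` holds $A(z^E,v)$ for every meta-variable $z$ bound by $E$.

```
Ask(t, E, v):
1  if E = (E0, f(t1,...,tr), γ), then for each i:
       ρ(x_i) := Ask(ti, E0, v);   ρ(y_i) := Ask(ti, E0, γv)
2  return Run(t, E, v, ρ)

Run(t, E, v, ρ):
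3  if t is a meta-variable, return ρ(t)
   write t = f(t1,...,tr) and v = γv'
4  for each i:  o_i := Run(ti, E, v, ρ)
5  if v' is empty, return the answer given by (A2) from o_1,...,o_r
6  for each i:  c_i := Ask(ti, E, γ)
   t' := target of the rule for f selected by γ and the bits of the c_i
7  for each i:  ρ'(x_i) := Ask(ti, E, v');   ρ'(y_i) := o_i
8  return Run(t', (E, t, γ), v', ρ')
```

*Depth.* Give each call the weight $|E|+|v|$. No call has greater weight than its caller. The calls in lines 6 and 7 have strictly smaller weight, because $|v|\ge2$ there.

Consider a chain of nested calls starting from $\mathtt{Ask}(p,\mathrm{nil},v)$ with $|v|\le n$. Cut it at the calls in lines 6 and 7. This gives at most $n$ pieces. Each piece begins with at most $n$ calls of `Ask`, since line 1 decreases $|E|$.

The piece continues with calls of `Run`. Each of these passes to a proper subterm (line 4) or increases $|E|$ (line 8), and $|E|<n$ throughout. The term is a subterm of $p$ when $E=\mathrm{nil}$, and a subterm of a target otherwise. A piece therefore has length $O(n|\Xi|+|p|)$, and the depth of the recursion is $O(n(n|\Xi|+|p|))$. In particular, the procedures terminate.

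*Correctness.* We use induction on the call tree. Line 1 builds the required table, by (A1). Line 4 gives $o_i=A(t_i^E,v)$, so line 5 is correct by (A2).

In line 6, the rule is the one that Definition 2 selects for $t^E$ and $\gamma$. Thus $t^E\cdot\gamma=(t')^{E'}$ for $E'=(E,t,\gamma)$. The entry $\rho'(\mathsf x_i)$ is correct by induction, and

$$A(\mathsf y_i^{E'},v')=A(t_i^E\cdot\gamma,v')=A(t_i^E,v)=o_i .$$

Line 8 therefore returns $A(t^E\cdot\gamma,v')=A(t^E,v)$.

*Registers.* A call stores a word, an environment, a pointer to a term, and a number of answers linear in the largest arity. The procedures inspect only the bits of answers. We therefore keep the state of each answer in a block of $|\mathcal X|$ registers, reserved according to the depth of the call. When a state is passed on, or is formed in line 5, we print the corresponding instructions. The work space and the number of registers are polynomial.

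For $i=1,\dots,n$, call $\mathtt{Ask}(p,\mathrm{nil},\gamma_1\cdots\gamma_i)$ with $\sigma=\sigma_{i-1}$, and copy the resulting state $\sigma_i$ to a new block. The returned bits decide whether $w$ ends $p$. Finally, compute the arguments of the atoms of $\Phi_w$ from the blocks for $\sigma_0,\dots,\sigma_{n-1}$. For fixed $\Xi$, each call uses constantly many registers and these last stages use $O(n)$. ∎

### A.3 Proof of Theorem 2

Let $b(\vec x)$ take both truth values in some interpretation. Use two blocks of variables, $\vec x$ and $\vec x'$. We add six operators to a finite fragment of While. They have guard $\top$, and all their rules output the input state with the two blocks swapped.

- $\mathtt{or}(\mathsf x_1,\mathsf x_2)$ steps to $\mathtt{or}(\mathsf y_1,\mathsf y_2)$ if both premises progress. Otherwise it terminates.
- $\mathtt{and}(\mathsf x_1,\mathsf x_2)$ steps to $\mathtt{and}(\mathsf y_1,\mathsf y_2)$ if both premises progress, and terminates if both terminate. Otherwise it steps to $\mathtt{skip}$.
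- $\mathtt{ex}(\mathsf x_1)$ steps to $\mathtt{ex}'(\mathsf y_1,\mathsf x_1)$ and $\mathtt{all}(\mathsf x_1)$ steps to $\mathtt{all}'(\mathsf y_1,\mathsf x_1)$ if the premise progresses. Otherwise they terminate.
- $\mathtt{ex}'(\mathsf x_1,\mathsf x_2)$ steps to $\mathtt{or}(\mathtt{all}(\mathsf x_1),\mathtt{all}(\mathsf y_2))$ and $\mathtt{all}'(\mathsf x_1,\mathsf x_2)$ steps to $\mathtt{and}(\mathtt{ex}(\mathsf x_1),\mathtt{ex}(\mathsf y_2))$ if the second premise progresses. Otherwise they terminate.

We reduce from truth of formulas $\exists u_1\forall u_2\cdots Qu_n\,\psi$ with alternating quantifiers and $\psi$ in negation normal form. Translate $\psi$ into a program $P$ by replacing its connectives by $\mathtt{and}$ and $\mathtt{or}$, and each literal $u_j$ by

$$\mathtt{skip}^{j-1};\ \mathtt{if}\ b(\vec x)\ \ \mathtt{skip}^{n+1-j}\ \ \mathtt{skip}^{n+2-j}.$$

The prefix is omitted for $j=1$. For $\neg u_j$, exchange the branches. The instance is

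$$\mathtt{wait}(\neg b(\vec x)\wedge b(\vec x'));\ \mathtt{ex}(P),\qquad k=2n+2 .$$

Some state passes the initial test, and the program diverges from all states that fail it. Take any state that passes. Write $0$ for its letter and $1$ for the letter of the swapped state.

On a word $u\in\{0,1\}^n$, the program of a literal does not stop. It stops on the next letter exactly when the literal is true under $u$. By induction on $\psi$, the same holds for $P$ and $\psi$.

After the initial test, the root operator swaps the blocks in each step, so the letters alternate as $0101\cdots$. For $|u|<n$, the letters $01$ take $\mathtt{ex}(P\cdot u)$ to $\mathtt{or}(\mathtt{all}(P\cdot u0),\mathtt{all}(P\cdot u1))$, and dually for $\mathtt{all}$. After $2n$ steps, the program is therefore the and-or tree of the quantifier prefix. Its leaves are $\mathtt{ex}$ or $\mathtt{all}$ applied to $P\cdot u$, for $u\in\{0,1\}^n$.

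In the next step, such a leaf terminates exactly when $u$ satisfies $\psi$. Hence the root terminates exactly when the quantified formula is true. ∎

### A.4 Proof of Lemma 2

Let $\equiv$ be the least closed equivalence containing the pairs. Call a node *critical* if it is $\equiv$-equivalent to an earlier node, but no earlier node has its $\equiv$-profile. Let $L$ map each critical node to an earlier equivalent node. By induction on $i$, following the three cases of Definition 3, $\sim_L$ and $\equiv$ agree on the first $i$ nodes.

The first node of each class is also the first node with its profile. The critical nodes are the remaining first nodes of profiles. Their number is thus the number of profiles minus the number of classes.

For an arbitrary equivalence, let $\delta$ be the number of distinct pairs (profile of $i$, class of $i$), minus the number of classes. For the discrete equivalence, $\delta=0$. Merging two classes cannot increase the number of pairs, so it increases $\delta$ by at most one. If the two classes contain nodes with the same profile, then merging them identifies two pairs, and $\delta$ does not increase.

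We reach $\equiv$ from the discrete equivalence by at most $m$ merges for the given pairs, followed by merges of the second kind. So $\delta\le m$ for $\equiv$. As $\equiv$ is closed, a profile determines its class, and $\delta$ is the number of critical nodes. ∎

### A.5 Proof of Lemma 3

The symbol and children of a node can be found in polynomial space, by running the straight-line program with node numbers in its registers.

Let $j$ be the largest node in the domain of $L$, and let $L'$ be $L$ without this entry. For empty $L$, put $j=0$. We decide $\sim_L$ using a subroutine for $\sim_{L'}$ and additional space bounded by a fixed polynomial. The lemma follows, since there are polynomially many levels.

On nodes below $j$, the two equivalences agree. The class of $j$ is found by a search, as in Definition 3. So we can decide $\sim_L$ on nodes at most $j$. Call a node *old* if it is equivalent to one of these. Only cases 1 and 3 apply after $j$, which has two consequences.

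- **(a)** A node $i>j$ is old exactly when some node at most $j$ has its profile. Indeed, an old node $i>j$ joined an earlier old node with the same profile, and we can repeat this argument. The converse is closedness.
- **(b)** Two nodes that are not old are equivalent exactly when they have the same profile. Indeed, all members of a class opened after $j$, except the first, joined by case 1.

Now run the straight-line program, storing in each register an equivalent node at most $j$, or $\bot$ if there is none. A node at most $j$ represents itself. A later node with an argument $\bot$ gets $\bot$, by (a). For any other node, search for a node at most $j$ with the same symbol and equivalent children, and use $\bot$ if the search fails. As there are polynomially many registers, this decides in polynomial space whether a node is old, and finds a representative if it is.

Form a graph on pairs of nodes. If neither node is old and their symbols agree, add edges to the pairs of corresponding children. Mark a pair in each of three cases: exactly one node is old; both are old and their representatives are inequivalent; or neither is old and their symbols differ.

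By (b) and induction on the node numbers, two nodes are inequivalent exactly when their pair can reach a marked pair. Savitch's theorem decides this in polynomial additional space. ∎

### A.6 Proof of Theorem 3

Hardness is Theorem 2. For membership, enumerate the words $w$ of Lemma 1 and apply Theorem 1. It remains to decide satisfiability of $\Phi_w$ in polynomial space.

**Finite structures.** Enumerate the initial states and run the straight-line program on each.

**Uninterpreted functions.** Enumerate the truth assignments to the atoms that make $\Phi_w$ true. Each gives polynomially many literals on nodes, among them $m$ equations. Call a closed equivalence *suitable* if it

- contains the equations,
- separates the two sides of each disequation, and
- separates some pair of corresponding arguments whenever a predicate occurs both positively and negatively.

A model of the literals gives a suitable equivalence, namely equality of values. Conversely, the classes of a suitable equivalence form a model: interpret functions according to profiles, predicates according to the literals, and both arbitrarily elsewhere.

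If some closed equivalence is suitable, so is the least one containing the equations. By Lemma 2, the literals are therefore satisfiable exactly when $\sim_L$ is suitable for some hint with at most $m$ entries. Such hints have polynomial size. Enumerate them and apply Lemma 3.

**Order-free arithmetic.** Expand the operations of $O$, so that every instruction is affine or is $\mathrm{ifz}$. For each atom, compute the difference of its two sides as an *output*. Enumerate the vectors of signs of the outputs that make $\Phi_w$ true. We must decide whether some input realizes a given sign vector.

*Normalization.* Add an input $x_0$, require it to be positive as a further output, and replace each additive constant $c$ by $cx_0$. All instructions now commute with positive scaling, so realizability is unchanged. Append a dummy zero test of every output. After each instruction, multiply all registers by a positive common denominator of the coefficients. This changes no sign.

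Each instruction now multiplies the vector of registers by an integer matrix with entries of polynomial length. For $\mathrm{ifz}$, a zero test selects one of two matrices. Let $d$ be the number of inputs and $N$ the number of instructions.

*Generic runs.* Let $B$ be an integer $d\times d$ matrix. The *generic run on $B$* has input $By$, for a vector $y$ of indeterminates. Its registers hold linear forms in $y$, and a test succeeds when the tested form is zero. Call $y\in\mathbb Q^d$ *generic for $B$* if no non-zero tested form vanishes at $y$. For such $y$, the actual run on $By$ is the generic run evaluated at $y$.

Suppose that the generic run tests a non-zero form $\ell$ at time $t$. Let $j$ be least with $\ell_j\neq0$. Let $K$ be the matrix with columns $\ell_je_i-\ell_ie_j$ for $i=1,\dots,d$, and put $B\langle t\rangle=BK$. The image of $K$ is $\ker\ell$. Since $\ell(y)$ is a linear function of $By$, we have $\ker B\subseteq\ker\ell$. Hence $B\langle t\rangle$ has smaller rank than $B$.

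A *candidate* is a matrix obtained from the identity by such operations. It is described by at most $d$ times $t$, and thus by polynomially many bits.

Every input $z$ equals $By$ for some candidate $B$ and some $y$ generic for $B$. To see this, start with the identity. If $z=By$ and $y$ is not generic, then $y$ lies in the kernel of a non-zero form tested at some time $t$. So $z$ is in the image of $B\langle t\rangle$, and we continue with a matrix of smaller rank.

It follows that the sign vector is realized exactly when, for some candidate,

1. all outputs required to vanish are zero forms, and
2. the strict inequalities on the other output forms have a common solution.

For necessity, write a realizing input as $By$ with $y$ generic. Every output is tested, so an output that vanishes at $y$ is a zero form. For sufficiency, the solutions in (2) form a non-empty open set. Finitely many hyperplanes cannot cover it, so it contains a generic point.

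*Computing the forms.* If the entries of $B$ have at most $\lambda$ bits, then the coefficients in its generic run have at most $\lambda+Nc$ bits, for a polynomial $c$. The entries of $B\langle t\rangle$ have at most $2\lambda+Nc+1$ bits. After at most $d$ rounds, all numbers therefore have at most $\Lambda$ bits, where $\log\Lambda$ is polynomial.

Assume a subroutine for the bits of $B$. For a prime $\pi$ of polynomial length, the generic run can be performed modulo $\pi$ in polynomial space, because there are polynomially many registers.

Fix one non-zero coefficient of each non-zero form tested in the true generic run. If $\pi$ divides none of them, then by induction on time the modular run has the same test outcomes. At most $N\Lambda$ primes divide one of them. A majority vote over the first $2N\Lambda+1$ primes therefore gives the true outcome of any test. These primes have polynomial length.

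Once the test outcomes are available, the forms are rows of an iterated product of integer matrices. So their bits, and the bits of $B\langle t\rangle$, can be computed with additional space bounded by a fixed polynomial. There are at most $d$ levels of subroutines. This computes the output forms of any candidate in polynomial space, and decides (1).

*Solving the inequalities.* Write (2) as $Cy>0$. The matrix $C$ has polynomially many rows, and at least one. The system is solvable exactly when $Cy\ge\mathbf 1$ is.

In that case it has a basic solution [16, Chapter 8]: for some non-singular square submatrix $C_{I,J}$, we have $C_{I,J}\,y_J=\mathbf 1$ and $y$ vanishes outside $J$. Enumerate $I$ and $J$, compute this point by Cramer's rule, and test all inequalities. Each stage takes polynomial space. ∎

### A.7 Proof of Lemma 4

We first show that if $o$ agrees on every line with an affine function outside a finite set, then $o$ is order-free. By induction on the dimension of an affine subspace $F$, we construct an order-free expression for the restriction of $o$ to $F$.

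Let $h_1,\dots,h_r$ be the affine functions that describe the pieces of $o$ and do not vanish identically on $F$. Their sign patterns divide the complement of their zero sets in $F$ into cells. Each cell is open in $F$, and $o$ is affine on it.

Suppose that two cells carry different affine functions $g,g'$ on $F$. Choose $a$ in the first cell with $g(a)\neq g'(a)$, and choose $a'$ in the second. On the line through these points, $o$ equals $g$ near $a$ and $g'$ near $a'$. This contradicts the assumption. So all cells carry the same function $g$.

Each set $F\cap\{h_i=0\}$ is empty or has smaller dimension. By induction, $o$ is given there by an order-free expression $e_i$. On $F$ it is then given by $\mathrm{ifz}(h_1,e_1,\mathrm{ifz}(h_2,e_2,\dots,g))$.

Now let $o$ not be order-free. Then its restriction to some line has different affine pieces on two adjacent open intervals. Reparametrize the line affinely and subtract the left piece. This gives an expression $u(t)$ with

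$$u(t)=0\ \text{ on }[-2,0),\qquad u(t)=\lambda t+\mu\ \text{ on }(0,2],\qquad(\lambda,\mu)\neq(0,0).$$

If $\lambda\neq0$, then $2(u(2t)-u(t))/\lambda-t=|t|$ on $[-1,1]$. If $\lambda=0$, then $(u(t)-u(-t))/\mu=\mathrm{sgn}(t)$ on $[-1,1]$. Both identities hold at $t=0$, whatever the value of $u(0)$. ∎

### A.8 Proof of Theorem 4

For membership, guess $w$ and write out the straight-line program of Theorem 1. This gives $\Phi_w$ as a formula of exponential size with shared subexpressions. Apply the NP procedure for the theory.

We prove hardness for $\mathrm{LRA}(O)$, and then adapt the proof to the other two theories.

**Reading digits.** We construct a set $K$ with $\{-1,1\}\subseteq K\subseteq[-1,1]$ and $K=-K$, an expression for $\min$ on $K$, and an expression $\mathrm{dig}\colon[-1,1]\to K$. By rescaling, the function from Lemma 4 is available on any fixed bounded interval. We use $\min(u,v)=(u+v-|u-v|)/2$.

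- If that function is absolute value, take $K=[-1,1]$ and $\mathrm{dig}(h)=(|3h+1|-|3h-1|)/2$.
- If it is sign, take $K=\{-1,0,1\}$ and $\mathrm{dig}(h)=\mathrm{sgn}(\mathrm{sgn}(3h+1)+\mathrm{sgn}(3h-1))$. For integers $|t|\le2$, we can express $|t|$ as $\sum_{c\in\{1/2,\,3/2\}}(2+\mathrm{sgn}(t-c)-\mathrm{sgn}(t+c))/2$.

In both cases, $\mathrm{dig}(h)=\mathrm{sgn}(h)$ for $1/3\le|h|\le1$. The expression $\mathrm{nxt}(h)=3h-2\,\mathrm{dig}(h)$ maps $[-1,1]$ into itself. The *digits* of $h$ are the values $\mathrm{dig}(\mathrm{nxt}^i(h))$ for $i\ge0$.

Every finite string $d_0\cdots d_{r-1}$ over $\{-1,1\}$ begins the digits of some rational $h_0\in[-1,1]$. Indeed, put $h_r=0$ and $h_i=(h_{i+1}+2d_i)/3$.

Read $1$ as true and $-1$ as false. Using $\min$ and negation, every Boolean function has an expression that preserves $K$ and is correct on $\{-1,1\}$. On $K$ we also have $|d|=-\min(d,-d)$.

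**Certificates.** Fix a one-tape nondeterministic machine for a NEXP-complete language. On input $z$ it decides in fewer than $2^n$ steps, where $n\ge|z|+3$ is polynomial in $|z|$. It never moves left of its starting cell, and it repeats an accepting configuration forever. Write configurations as rows of length $W=2^n+|z|+3$, delimited by $\#$. The initial row is $\#\,q_0\,z\,\sqcup^{2^n}\#$.

As in the Cook–Levin theorem [19], there is a fixed set of legal $2\times3$ windows with two properties. All windows of consecutive configurations are legal. If all windows below a configuration are legal, then the lower row is a successor configuration.

We concatenate the rows into one string. Windows whose upper half contains $\#\#$ are declared legal; below configurations, these are exactly the windows that straddle two rows. A *cell* is a block of a fixed number of digits, decoded by a fixed surjection onto the symbols.

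**The program.** We use variables $h_1,h_2,\mathit{ok},\mathit{acc}$ and the following fixed simultaneous assignments.

- For each symbol $c$, $\mathrm{check}_c$ tests whether the cell at $h_2$ is $c$, and advances $h_2$ by one cell.
- $\mathrm{scan}$ tests whether the three cells at $h_1$ and the three cells at $h_2$ form a legal window. It disjoins $\mathit{acc}$ with the condition that the cell at $h_1$ is the accepting state. It advances both heads by one cell.

Each assignment replaces $\mathit{ok}$ by the minimum of $\mathit{ok}$, the result of its test, and the absolute values of all digits it reads. In the notation of Example 1, the program is

$$\begin{aligned}&\mathtt{wait}(-1\le h_1\le1);\ h_2:=h_1;\ \mathit{ok}:=1;\ \mathit{acc}:=-1;\\&\mathrm{check}_\#^{[0]};\ \mathrm{check}_{q_0}^{[0]};\ \mathrm{check}_{z_1}^{[0]};\ \dots;\ \mathrm{check}_{z_{|z|}}^{[0]};\ \mathrm{check}_\sqcup^{[n]};\ \mathrm{check}_\#^{[0]};\\&\mathrm{scan}^{[2n+1]};\ \mathtt{wait}(\mathit{ok}=1\wedge\mathit{acc}=1).\end{aligned}$$

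It uses a fixed finite set of operators. Let $k$ be its number of steps when both waiting tests succeed; this is $O(n)$. If either test fails, the program diverges.

Suppose that it terminates. The heads stay in $[-1,1]$ and all truth values stay in $K$, so all expressions have the meaning given above. Since $\mathit{ok}=1$ at the end, every digit read was $\pm1$ and every test succeeded.

The checks establish that the first row is the initial configuration, and they leave $h_2$ exactly $W$ cells ahead of $h_1$. The scan establishes that the windows at the first $2^{2n+1}$ positions are legal, and that one of these positions holds the accepting state. By induction, the rows up to the one containing that position form a computation. So $z$ is accepted.

Conversely, suppose that $z$ is accepted. Concatenate the rows of an accepting computation, repeating the last row as often as needed. The accepting state occurs within the first $2^nW\le2^{2n+1}$ cells. Choose $h_1$ whose digits begin with a sufficiently long prefix of this string. The program then terminates in $k$ steps.

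**The other theories.** In $\mathrm{ARR}$, the expression $\mathrm{cond}(t,t',u,v)$ is definable as $A[t':=v][t:=u][t']$, for an array variable $A$. Take $K=\{-1,1\}$ and

$$\mathrm{dig}(h)=\mathrm{cond}(A[h],1,1,-1),\qquad\mathrm{nxt}(h)=h+1,\qquad\min(u,v)=\mathrm{cond}(u,1,v,-1).$$

Omit the first waiting test. Every finite digit string is supplied by some array.

In $\mathrm{EUF}^{+}$, let two variables $c,c'$ play the roles of $1$ and $-1$, and let the first waiting test be $c\neq c'$. For uninterpreted symbols $f$ and $g$, take $\mathrm{dig}(h)=\mathrm{cond}(g(h),c,c,c')$ and $\mathrm{nxt}(h)=f(h)$. Minimum and negation on $\{c,c'\}$ are definable with $\mathrm{cond}$. Every finite digit string is supplied by an interpretation over $\mathbb N$ in which $f$ is the successor.

In both theories the rest of the argument is unchanged. ∎

### A.9 Proofs of Corollaries 1 and 2

For Corollary 1, truth of quantified Boolean formulas is PSPACE-complete, and quantifier-free satisfiability over each of our theories is in NP. The claims follow from Theorems 3 and 4, together with $\mathrm{NP}\neq\mathrm{NEXP}$, which holds by the nondeterministic time hierarchy theorem [17].

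For Corollary 2, take the states themselves as letters. Let $q\cdot\gamma$ be the successor of $q$ on input $\gamma$, with the same dummy targets as before. Let $A(q,u\gamma)$ consist of the termination bit and the output state of $q\cdot u$ on input $\gamma$.

Properties (A1) and (A2) hold, with rules now selected by whole answers. The procedures of Section A.2 can store these answers explicitly and inspect them in lines 5 and 6. Their correctness and depth bound are unchanged. To simulate a run, repeatedly ask for the answer on the sequence of states visited so far. This takes polynomial space.

For hardness, take the specification of Section A.3 over a two-element structure with a non-constant unary predicate. It is a fixed stateful SOS specification with four states, and we start it in the state that passes the initial test. ∎
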